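\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\up}{\bar{\phi}}
\newcommand{\lo}{\underline{\phi}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\conv}{\operatorname{conv}}

\title{Computing Pure Saddle Points of Submodular-Concave Functions:\\ Sharp Zeroth-Order Thresholds}
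\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study min-max problems whose cost is submodular in a set $S\subset[n]$ and concave and Lipschitz in a vector $y\in\R^m$, given function values only. Methods based on the Lov\'asz extension return a randomised set. We determine what can be computed when a single set is required and a saddle point is known to exist. For fixed $m$ and costs in $[0,1]$, the best duality gap attainable with polynomially many queries is $1-1/m$, and the best approximation factor is $m$. Without a saddle point, the factor is $m+1$. These thresholds hold up to an arbitrarily small constant additive error, in the worst case over the constraint set for $y$. Thus, for $m=1$, an $\epsilon$-saddle point can be found in polynomial time for every fixed $\epsilon$, whereas for $m\geq2$ this takes $2^{\Omega(n)}$ queries for a constant $\epsilon$. If the cost is also smooth in $y$ and is submodular for every $y\in\R^m$, then $\mathrm{poly}(n,m,\log(1/\epsilon))$ queries suffice. Even then, the factor $m$ cannot be improved in polynomial time, assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subset\mathrm{BPP}$. Our lower bound also shows that the known factor $4$ for unconstrained non-negative submodular-submodular min-max problems is optimal.
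\end{abstract}

\section{Introduction}

This paper concerns the pair of mixed-integer problems
\begin{equation}\label{eq:main}
v^\ast=\max_{y\in\Y}\min_{S\subset[n]}f(S,y)
\qquad\text{and}\qquad
\OPT=\min_{S\subset[n]}\max_{y\in\Y}f(S,y),
\end{equation}
where $f$ is submodular in $S$ and concave in $y$, and $\Y\subset\R^m$ is compact and convex with diameter $D_y$. A saddle point exists precisely when $v^\ast=\OPT$. \citet{farzin2026} introduced this class, motivated by adversarial segmentation and clustering. They assumed that a saddle point exists and posed the problem of computing, from function values, a pair $(\bar S,\bar y)$ with
\begin{equation}\label{eq:goal}
\max_{y\in\Y}f(\bar S,y)-\min_{S\subset[n]}f(S,\bar y)\leq\epsilon.
\end{equation}

Their algorithm solves the convex-concave problem given by the Lov\'asz extension \citep{lovasz1983} and rounds at a random threshold. The guarantee they prove has the expectation over the threshold \emph{inside} the maximum. It therefore describes a mixed strategy, as is made explicit by \citet{li2026}. A segmentation that is actually deployed is one set, and an adversary who sees it is measured by \eqref{eq:goal}. The convex problem has an integral solution when a saddle point exists, but it may have many fractional ones too. Whether the integral solution can be found, even approximately, was left unresolved.

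Related work does not answer this question. Games that are concave in $m$ variables have optimal strategies supported on $m+1$ points \citep{bks1950}, which yields an approximation factor of $m+1$. For finitely many non-negative scenarios, averaging loses a factor equal to their number; see \citet{iyer2020}. Exact min-max $s$-$t$ cut is strongly NP-hard with two scenarios \citep{aissi2008}, and submodular load balancing has strong oracle lower bounds \citep{svitkina2011}. None of these results is stated for games known to have a saddle point. \citet{adibi2022} treat convex-submodular costs, where the set is chosen by the maximiser. \citet{mualem2024} treat non-negative costs that are submodular in each player's set, and obtain the factor $4+\epsilon$ for the unconstrained min-max problem.

In this work, we find the exact thresholds, which are collected in Table~\ref{tab:main}. The existence of a saddle point turns out to be worth exactly one dimension. It lowers the best factor from $m+1$ to $m$, and the best duality gap is then $1-1/m$. In particular, \eqref{eq:goal} has a polynomial-time approximation scheme for $m=1$ and needs exponentially many queries for $m\geq2$. The hard instances satisfy all the assumptions of \citet{farzin2026}. Their non-smoothness is essential, since polynomially many queries solve \eqref{eq:goal} for smooth costs in every dimension. For such costs, we show that the obstacle becomes a computational one.

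\begin{table}[h]
\centering
\caption{Best approximation factor (Definition~\ref{def:factor}) for fixed $m$ and costs in $[0,1]$, in the worst case over $\Y$. The lower bound marked $\dagger$ assumes the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subset\mathrm{BPP}$. All other entries are unconditional.}
\label{tab:main}
\begin{tabular}{lccl}
\toprule
Class of costs & Polynomial queries & Polynomial time & Results\\
\midrule
No saddle point assumed & $m+1$ & $m+1$ & \ref{prp:base}, \ref{th:lower}(ii)\\
Saddle point exists & $m$ & $m$ & \ref{th:upper}, \ref{th:lower}(i)\\
Saddle point exists, smooth in $y$ & $1$ & $m^\dagger$ & \ref{th:upper}, \ref{th:smooth}, \ref{th:sseh}\\
\bottomrule
\end{tabular}
\end{table}

The saved dimension has a topological cause. The near-best responses to an optimal $y$ lie in a lattice, which we split into polynomially many sublattices. In each of them we find a chain whose approximate supergradients form a connected set. For connected sets, a theorem of \citet{fenchel1929} replaces Carath\'eodory's $m+1$ points by $m$ points. Several ingredients come from earlier work. The lattice uses the cut approximation of \citet{devanur2013}, and the splitting adapts the decompositions of \citet{gupta2011} and \citet{feldman2013}. The oracle lower bound hides a partition behind a symmetric function, as in \citet{feige2011}, \citet{vondrak2013} and \citet{ene2013}. The computational lower bound starts from a theorem of \citet{manurangsi2018} and uses a layered cut instance, in the spirit of \citet{lee2017}.

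\medskip
\noindent\emph{Outline:} Section~\ref{sec:prem} fixes the model. Section~\ref{sec:main} gives the algorithm and the thresholds, Section~\ref{sec:exm} works through an example, and Section~\ref{sec:conc} lists open questions. Cited tools are stated in Appendix~\ref{app:tools}, and proofs are in Appendix~\ref{app:proof}.

\medskip
\noindent\emph{Notation:} We write $[n]=\{1,\dots,n\}$, and $\subset$ allows equality. The norm $\|\cdot\|$ is Euclidean, $\chi_S$ is the characteristic vector of $S$, and $e_i$ is a coordinate vector. We let $\Delta_m=\{y\in\R^m:y\geq0,\ \sum_iy_i\leq1\}$.

\section{Preliminaries}\label{sec:prem}

\subsection{Min-Max Problems and Saddle Points}

Let $\up(S)=\max_{y\in\Y}f(S,y)$ and $\lo(y)=\min_Sf(S,y)$. For a probability distribution $p$ on sets, called a \emph{mixture}, let $\up(p)=\max_{y\in\Y}E_{S\sim p}[f(S,y)]$.

\begin{definition}
The duality gap of $(S,y)$ is $D(S,y)=\up(S)-\lo(y)$. The pair is an $\epsilon$-saddle point if $D(S,y)\leq\epsilon$, and a saddle point if $D(S,y)=0$.
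\end{definition}

The smallest duality gap is $\OPT-v^\ast$. The first assumption below is that of \citet{farzin2026}, and the second fixes the scale.

\begin{assumption}\label{as:main}
For every $y\in\R^m$, the function $f(\cdot,y)$ is submodular, that is,
\[f(S,y)+f(T,y)\geq f(S\cup T,y)+f(S\cap T,y)\qquad\forall S,T\subset[n].\]
For every $S$, the function $f(S,\cdot)$ is concave and $L_0$-Lipschitz on $\R^m$.
\end{assumption}

\begin{assumption}\label{as:range}
We have $0\leq f(S,y)\leq1$ for all $S\subset[n]$ and $y\in\Y$.
\end{assumption}

A query returns one exact value $f(S,y)$. The set $\Y$ and the Lipschitz constants are known, and we can project onto $\Y$. Put $\Lambda=\max\{1,L_0D_y\}$. For $\rho>0$, projecting a grid onto $\Y$ gives a set $\cN_\rho\subset\Y$ of at most $\lceil\sqrt m\Lambda/\rho\rceil^m$ points such that every point of $\Y$ is within $\rho/L_0$ of $\cN_\rho$.

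\begin{definition}\label{def:factor}
Fix $m$, $\Y$ and the Lipschitz constants. The factor $\alpha$ is attainable in polynomial time (or with polynomially many queries) if, for every fixed $\epsilon>0$, some algorithm with that cost in $n$ returns a set $S$ with $\up(S)\leq\alpha\,\OPT+\epsilon$, with probability at least $2/3$.
\end{definition}

\subsection{Submodular Functions, the Lov\'asz Extension and Lattices}

For $x\in[0,1]^n$, the Lov\'asz extension is $f^L(x,y)=\int_0^1f(\{i:x_i>\tau\},y)\,\mathrm d\tau$. It is convex in $x$, a subgradient costs $n+1$ queries, and $\min_xf^L(x,y)=\lo(y)$ \citep{lovasz1983}. Hence $v^\ast=\min_x\max_yf^L(x,y)$ by the minimax theorem \citep{sion1958}. A submodular function can be minimised in strongly polynomial time \citep{iwata2001}.

Add a symbol $\top$ that belongs to every set and a symbol $\bot$ that belongs to none. A \emph{lattice} $\cM$ is here a non-empty family of subsets of $[n]$ defined by a list of implications $i\in S\Rightarrow j\in S$. It is closed under union and intersection. Its polytope $\mathcal P(\cM)\subset[0,1]^n$ is defined by the corresponding inequalities $x_i\leq x_j$, where $x_\top=1$ and $x_\bot=0$. For $x\in\mathcal P(\cM)$, the level sets $\{i:x_i>\tau\}$ with $0\leq\tau<1$ belong to $\cM$. They can be extended to a maximal chain of $\cM$ by sorting the strongly connected components of the implications.

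\begin{lemma}\label{lm:lattice}
\begin{enumerate}
\item[(i)] If $C_0\subset\dots\subset C_\ell$ is a maximal chain of a lattice $\cM$, every member of $\cM$ is the union of $C_0$ and some of the blocks $C_j\setminus C_{j-1}$.
\item[(ii)] Let $\delta>0$, suppose that $\OPT\leq v^\ast+\delta$, and let $\bar y\in\Y$ satisfy $\lo(\bar y)\geq v^\ast-\delta$. Under Assumption~\ref{as:main}, $O(n^2)$ submodular minimisations produce a lattice $\cL$ that contains every minimiser of $\up$ and satisfies
\[f(S,\bar y)\leq\lo(\bar y)+2(n+1)^2\delta\qquad\forall S\in\cL.\]
\end{enumerate}
\end{lemma}

The benchmark without a saddle point is the following algorithmic form of the theorem of \citet{bks1950}.

\begin{proposition}\label{prp:base}
Let Assumptions~\ref{as:main} and~\ref{as:range} hold, and fix $m$, $\Lambda$, $\epsilon>0$ and $s\in[m+1]$. In polynomial time, one can find a mixture $p$ of at most $s$ sets with $\up(p)\leq\frac{m+1}{s}v^\ast+\epsilon$.
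\end{proposition}

Proofs of Lemma~\ref{lm:lattice} and Proposition~\ref{prp:base} are given in Appendix~\ref{app:proof}.

\section{Main Results}\label{sec:main}

We state the non-smooth results for mixtures of $s$ sets. The case $s=1$ is the problem of the introduction, and larger $s$ measures how much randomisation is needed.

\subsection{Zeroth-order Framework}

For $\epsilon\in(0,1)$, set
\begin{equation}\label{eq:param}
\eta=\frac{\epsilon}{8m},\qquad \delta=\frac{\eta^2}{2\Lambda(n+1)^2}.
\end{equation}
Algorithm~\ref{alg:main} first restricts the minimiser to the lattice of Lemma~\ref{lm:lattice}. It solves the convex relaxation there and completes the solution to a maximal chain. If the cost jumps somewhere along the chain, it branches on the block that causes the jump.

\begin{algorithm}[h]
\caption{Branching on jumps}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: $\epsilon\in(0,1)$ and $s\in[m]$
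\STATE Let $\bar y$ maximise $\lo$ over $\cN_\delta$
\STATE Compute $\cL$ from Lemma~\ref{lm:lattice}(ii) and put it in a queue
\WHILE{the queue is not empty}
\STATE Remove a lattice $\cM$ from the queue
\STATE Find $x\in\mathcal P(\cM)$ minimising $\max_{y\in\cN_\delta}f^L(x,y)$ to within $\delta$ \label{line:relax}
\STATE Extend the level sets of $x$ to a maximal chain $C_0\subset\dots\subset C_\ell$ of $\cM$
\IF{$|f(C_j,y)-f(C_{j-1},y)|>\eta$ for some $j\in[\ell]$ and $y\in\cN_{\eta/2}$}
\STATE With $U=C_j\setminus C_{j-1}$, enqueue $\{S\in\cM:U\subset S\}$ and $\{S\in\cM:U\cap S=\emptyset\}$
\ELSE
\STATE Store the chain
\ENDIF
\ENDWHILE
\STATE Among mixtures of at most $s$ sets from one stored chain, let $p$ minimise $\max_{y\in\cN_\delta}E_p[f(S,y)]$
\STATE return $p$ and $\bar y$
\end{algorithmic}
\end{algorithm}

The next lemma explains why a chain without jumps saves one set.

\begin{lemma}\label{lm:fenchel}
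Let Assumption~\ref{as:main} hold, let $\eta$ and $\delta$ be as in \eqref{eq:param}, and let $\bar y\in\Y$. Suppose that sets $C_0,\dots,C_\ell$ have the following properties:
\begin{enumerate}
\item[(a)] some mixture $p$ of them has $\up(p)\leq v^\ast+3\delta$;
\item[(b)] $v^\ast-\delta\leq f(C_j,\bar y)\leq v^\ast+\eta$ for all $j$;
\item[(c)] $|f(C_j,y)-f(C_{j-1},y)|\leq2\eta$ for all $j\in[\ell]$ and $y\in\Y$.
\end{enumerate}
Then some mixture $p'$ of at most $m$ of them has $\up(p')\leq v^\ast+4\eta$.
\end{lemma}

A proof of Lemma~\ref{lm:fenchel} is given in Appendix~\ref{app:proof}.

\subsection{Offline Settings: Non-smooth Costs}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:main} and~\ref{as:range} hold and fix $m$. Suppose that $f$ has a saddle point or, more generally, a $\delta$-saddle point with $\delta$ as in \eqref{eq:param}. Algorithm~\ref{alg:main} is deterministic, runs in time $(n+1)^{O((\Lambda/\epsilon)^{m+1})}$, and returns $\bar y$ and a mixture $p$ of at most $s$ sets with
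\[
\up(p)\leq\frac ms\,v^\ast+\epsilon,\qquad \lo(\bar y)\geq v^\ast-\epsilon.
\]
For $s=1$, the returned set $\bar S$ satisfies $D(\bar S,\bar y)\leq1-\frac1m+\epsilon$.
\end{theorem}

For $m=1$, Theorem~\ref{th:upper} solves \eqref{eq:goal}. The next theorem shows that it is optimal for every $m\geq2$, and that Proposition~\ref{prp:base} is optimal as well. Define
\[
\zeta_k=2k^2\exp\Big(-\frac{\epsilon^2n}{16k^4}\Big).
\]

\begin{theorem}\label{th:lower}
Let $\Y=\Delta_m$, $\epsilon\in(0,1)$ and $n\geq(m+1)^2$. Consider any randomised algorithm that makes at most $q$ queries and returns a mixture $p$ of at most $s$ sets. A query at $S$ may even reveal the whole function $f(S,\cdot)$.
\begin{enumerate}
\item[(i)] If $m\geq2$, there is a cost satisfying Assumptions~\ref{as:main} and~\ref{as:range}, with $L_0=\sqrt m$, that has a saddle point and for which
\[
v^\ast=\OPT=\frac{1+\epsilon}{m},\qquad \Pr\Big[\up(p)\geq\frac1s\Big]\geq1-(q+s)\zeta_m.
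\]
For $s=1$, the duality gap on this event is at least $1-(1+\epsilon)/m$.
\item[(ii)] If $m\geq1$, there is a cost satisfying Assumptions~\ref{as:main} and~\ref{as:range} for which
\[
\frac1{m+1}\leq v^\ast\leq\OPT\leq\frac{1+\epsilon}{m+1},\qquad \Pr\Big[\up(p)\geq\frac{1-\epsilon}s\Big]\geq1-(q+s)\zeta_{m+1}.
\]
This cost has a Lipschitz gradient in $y$, and its Lipschitz constants depend only on $m$ and $\epsilon$.
\end{enumerate}
\end{theorem}

Proofs of Theorems~\ref{th:upper} and~\ref{th:lower} are given in Appendix~\ref{app:proof}.

\begin{remark}
Taking $s=m$ in Theorem~\ref{th:upper} and $s=m-1$ in Theorem~\ref{th:lower}(i) shows that, even when one set is optimal, an efficient near-optimal strategy has to randomise over $m$ sets in the worst case. The accuracy of the promise also matters. For fixed $m$, $\Lambda$ and target accuracy, a $cn^{-2}$-saddle point is as useful as an exact one if $c>0$ is small. By Theorem~\ref{th:lower}(ii) with $\epsilon=n^{-0.49}$, the existence of an $n^{-0.49}$-saddle point does not lower the factor below $m+1$.
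\end{remark}

The same construction applies to submodular-submodular costs, which \citet{farzin2026} list as a direction for future work. It shows that the factor $4+\epsilon$ of \citet{mualem2024} is optimal, even when the inner maximisation has constant size.

\begin{corollary}\label{cor:subsub}
For every $\alpha<4$ there is a constant $\ell$ with the following property. Consider costs $F:2^{[n]}\times2^{[\ell]}\to\R_{\geq0}$ that are submodular in each argument separately. Finding a set $\bar S$ with $\max_TF(\bar S,T)\leq\alpha\min_S\max_TF(S,T)$, with probability $2/3$, requires $2^{\Omega(n)}$ queries.
\end{corollary}

\subsection{Offline Settings: Smooth Costs}

The cost in Theorem~\ref{th:lower}(i) has a kink at the optimal $y$, and the hidden set is concealed in its one-sided derivatives. A smooth cost cannot conceal it in this way. Its gradient at the optimal $y$ is modular on the lattice of best responses, so a single chain determines it. The next theorem is a quantitative form of this fact.

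\begin{theorem}\label{th:smooth}
Let Assumption~\ref{as:main} hold, and let $\nabla_yf(S,\cdot)$ be $\beta$-Lipschitz on $\R^m$ for every $S$, where $\beta>0$. Put $\Gamma=\max\{1,\beta D_y^2\}$ and let $\epsilon\in(0,1)$. Suppose that $f$ has a saddle point or, more generally, a $\delta$-saddle point with $\delta=\epsilon^2/(121\,\Gamma(n+1)^4)$. Then a deterministic algorithm finds an $\epsilon$-saddle point with $\mathrm{poly}(n,m,\log(\Lambda\Gamma/\epsilon))$ queries.
\end{theorem}

This algorithm may query points outside $\Y$, and its last step is an exhaustive search that uses no queries. The search is unlikely to be avoidable, even when $y$ enters only through a modular term.

\begin{theorem}\label{th:sseh}
Assume the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subset\mathrm{BPP}$. Fix $m\geq2$ and let $\Y=\Delta_m$. No factor $\alpha<m$ is attainable in polynomial time, even for explicitly given costs
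\[
f(S,y)=f_0(S)+\langle y,A\chi_S+b\rangle
\]
that satisfy Assumptions~\ref{as:main} and~\ref{as:range} with $L_0=1$ and have a saddle point.
\end{theorem}

Proofs of Corollary~\ref{cor:subsub} and Theorems~\ref{th:smooth} and~\ref{th:sseh} are given in Appendix~\ref{app:proof}.

\subsection{Online Settings}

In the online problem, the decision maker plays $(S_t,y_t)$ against costs $f_0,\dots,f_N$. \citet{farzin2026} define
\[
\text{Dual-Gap}_N=\sum_{t=0}^N\Big[\max_{y\in\Y}f_t(S_t,y)-\min_Sf_t(S,y_t)\Big]
\]
and bound its mixed-strategy counterpart. The quantity itself can grow linearly for exponentially many rounds, even if the cost never changes.

\begin{corollary}\label{cor:online}
Let $m\geq2$, and let $\Y$, $\epsilon$ and $n$ be as in Theorem~\ref{th:lower}. For every online algorithm with at most $q$ queries per round, there is a constant sequence $f_t=f$ that satisfies Assumptions~\ref{as:main} and~\ref{as:range}, has a saddle point, and gives
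\[
E[\text{Dual-Gap}_N]\geq(N+1)\Big(1-\frac{1+\epsilon}{m}\Big)\big(1-(N+1)(q+1)\zeta_m\big).
\]
\end{corollary}

A proof of Corollary~\ref{cor:online} is given in Appendix~\ref{app:proof}.

\section{Illustrative Example}\label{sec:exm}

We give a one-dimensional example in which threshold rounding fails. It also shows that the time in Theorem~\ref{th:upper} must be exponential in $1/\epsilon$ when $m=1$.

Let $n\geq3$ be odd and $\Y=[-1,1]$, and hide a set $R$ of size $(n+1)/2$. Define
\[
d(S)=|S|-\tfrac n2,\qquad h(S)=\tfrac14-\tfrac12|d(S)|-\tfrac12\mathbf 1[S=R],\qquad f(S,y)=y\,d(S)+|y|\,h(S).
\]
Without its last term, $h$ is a concave function of $|S|$ whose second difference at $|S|=(n+1)/2$ is $-\frac12$. This slack absorbs the last term, so $h$ is submodular. Since $h\leq0$, Assumption~\ref{as:main} holds. We have $\lo(0)=0$ and
\[
\up(R)=0,\qquad \up(S)=\tfrac14+\tfrac12|d(S)|\geq\tfrac12\quad\text{for }S\neq R.
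\]
Hence $(R,0)$ is a saddle point.

The point $x=(\frac12,\dots,\frac12)$ solves the Lov\'asz relaxation exactly, because $f^L(x,y)=|y|\,h(\emptyset)\leq0$. Rounding it returns $\emptyset$ or $[n]$, each with duality gap at least $(n+1)/4$. Moreover, a query at $S\neq R$ reveals only that $S\neq R$, so finding $R$ takes $\Omega(2^n/\sqrt n)$ queries. The rescaled cost $\frac12+f/(2n)$ satisfies Assumption~\ref{as:range} with $\Lambda=1$, and every set other than $R$ has gap at least $1/(4n)$. Taking $\epsilon=1/(5n)$ gives a lower bound of $2^{\Omega(1/\epsilon)}$ queries.

\section{Conclusions and Future Work}\label{sec:conc}

We determined how well a single set can approximate a saddle point of a bounded submodular-concave cost, for each fixed dimension $m$ of the maximiser. Knowing that a saddle point exists improves the best factor from $m+1$ to $m$. Smoothness removes the loss in query complexity, but under a standard hypothesis it does not do so in running time.

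Three questions remain. Our thresholds are attained on the simplex, and other constraint sets may have smaller ones. The exponent in Theorem~\ref{th:upper} depends on $m$ and $\epsilon$, and we do not know whether this dependence can be moved into a multiplicative constant. Finally, the accuracy at which an approximate saddle point starts to help lies between roughly $n^{-2}$ and $n^{-1/2}$, and is not determined here.

\appendix

\section{Complementary Materials}\label{app:tools}

We use the following published results.

\begin{lemma}[\citealp{fenchel1929}; see also \citealp{hanner1951}]\label{lm:F}
If $P\subset\R^m$ is compact and connected, every point of $\conv P$ is a convex combination of at most $m$ points of $P$.
\end{lemma}

\begin{lemma}[\citealp{protasov1996}]\label{lm:P}
A continuous concave function whose range on a known compact convex subset of $\R^m$ has length at most $\Lambda$ can be maximised to within $\delta$ using $\mathrm{poly}(m,\log(2+\Lambda/\delta))$ evaluations.
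\end{lemma}

For a hypergraph $(V,E)$ and $T\subset V$, let $E(T)$ be the set of hyperedges contained in $T$.

\begin{lemma}[\citealp{manurangsi2018}, hardness of Max UnCut Hypergraph Bisection]\label{lm:M}
Assume the Small Set Expansion Hypothesis of \citet{rs2010}. For every $\gamma>0$, it is NP-hard to distinguish the following two cases.
\begin{description}
\item[Yes:] some bisection $(T_0,T_1)$ of $V$ has $|E(T_0)|,|E(T_1)|\geq(\frac12-\gamma)|E|$.
\item[No:] every $T\subset V$ with $|T|\leq|V|/2$ has $|E(T)|\leq\gamma|E|$.
\end{description}
\end{lemma}

\section{Proof of Lemmas, Propositions, and Theorems}\label{app:proof}

\subsection{Upper Bounds for Non-smooth Costs}

\begin{proof}[Proof of Lemma~\ref{lm:lattice}]
(i) By maximality, $C_0$ and $C_\ell$ are the least and greatest members of $\cM$. For $S\in\cM$, the set $C_{j-1}\cup(S\cap C_j)$ belongs to $\cM$ and lies between $C_{j-1}$ and $C_j$. It therefore equals one of them.

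(ii) Let $g(S)=f(S,\bar y)-\lo(\bar y)\geq0$. For distinct $i\in[n]\cup\{\top\}$ and $j\in[n]\cup\{\bot\}$, let $S_{ij}$ minimise $g$ among the sets that contain $i$ and omit $j$. Define $\cL$ by imposing $i\in S\Rightarrow j\in S$ whenever $g(S_{ij})>2\delta$. Every set with $g(S)\leq2\delta$ lies in $\cL$. This includes each minimiser $S^\ast$ of $\up$, since $f(S^\ast,\bar y)\leq\OPT\leq\lo(\bar y)+2\delta$.

Conversely, let $S\in\cL$. Then
\[
S=\bigcup_{i\in S\cup\{\top\}}\ \bigcap_{j\in([n]\setminus S)\cup\{\bot\}}S_{ij},
\]
and each of these at most $(n+1)^2$ sets has $g(S_{ij})\leq2\delta$. As $g$ is non-negative and submodular, both $g(A\cup B)$ and $g(A\cap B)$ are at most $g(A)+g(B)$. Hence $g(S)\leq2(n+1)^2\delta$.
\end{proof}

We use the following observation twice. Suppose that $f\geq0$ on $\Y$ and that $p$ is a mixture of at most $k$ sets. Keep its $s\leq k$ heaviest sets and renormalise, obtaining $p_s$. Their total weight is at least $s/k$, so
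\begin{equation}\label{eq:top}
\up(p_s)\leq\frac ks\,\up(p).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prp:base}]
Let $\rho=\epsilon/(2m+3)$. Minimise $\max_{y\in\cN_\rho}f^L(x,y)$ over $[0,1]^n$ to within $\rho$ by the ellipsoid method \citep{gls1988}. The level sets $C_j$ of the solution carry a mixture with $\up\leq w:=v^\ast+2\rho$. Thus the convex sets $\{y\in\Y:f(C_j,y)>w\}$ have no common point. By Helly's theorem, some $m+1$ or fewer of them have no common point. By the minimax theorem, a mixture of the corresponding sets has $\up\leq w$. Apply \eqref{eq:top} with $k=m+1$.

To find such a mixture, solve a linear programme over $\cN_\rho$ for each choice of at most $s$ level sets. This loses a further $\rho$, and the total additive error is at most $(2m+3)\rho=\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:fenchel}]
Define the compact convex sets
\[
P_j=\big\{a\in\R^m:\ \|a\|\leq L_0,\ \ f(C_j,y)\leq v^\ast+3\eta+\langle a,y-\bar y\rangle\ \ \forall y\in\Y\big\},
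\]
and let $P=\bigcup_jP_j$. By (b), a supergradient of $f(C_j,\cdot)$ at $\bar y$ lies in $P_j$. By (b) and (c), it also lies in $P_{j-1}$ when $j\geq1$. Hence $P$ is connected.

We claim that some $a\in\conv P$ satisfies
\begin{equation}\label{eq:small}
\langle a,y-\bar y\rangle\leq\eta\qquad\forall y\in\Y.
\end{equation}
Suppose not. By the minimax theorem, there is $y'\in\Y$ with $\langle a,y'-\bar y\rangle>\eta$ for all $a\in P$. Let $t=\eta/\Lambda\leq1$ and $y_t=\bar y+t(y'-\bar y)\in\Y$, and let $a_j$ be a supergradient of $f(C_j,\cdot)$ at $y_t$. Since $L_0\|y_t-\bar y\|\leq\eta$, every $y\in\Y$ satisfies
\[
f(C_j,y)\leq f(C_j,y_t)+\langle a_j,y-y_t\rangle\leq f(C_j,\bar y)+2\eta+\langle a_j,y-\bar y\rangle.
\]
Thus $a_j\in P_j$ by (b). Applying the first inequality at $y=\bar y$ gives, for every $j$,
\[
f(C_j,y_t)\geq f(C_j,\bar y)+t\langle a_j,y'-\bar y\rangle>v^\ast-\delta+\frac{\eta^2}{\Lambda}\geq v^\ast+3\delta.
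\]
This contradicts (a) and proves the claim.

By Lemma~\ref{lm:F}, the point in \eqref{eq:small} can be written as $a=\sum_{i=1}^m\lambda_ia^{(i)}$, a convex combination of points $a^{(i)}\in P_{j_i}$. For every $y\in\Y$,
\[
\sum_{i=1}^m\lambda_if(C_{j_i},y)\leq v^\ast+3\eta+\langle a,y-\bar y\rangle\leq v^\ast+4\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
\emph{Accuracy.} The function $\lo$ is $L_0$-Lipschitz, so $\lo(\bar y)\geq v^\ast-\delta$ and Lemma~\ref{lm:lattice}(ii) applies. By Lemma~\ref{lm:lattice}(i), the two children of a branching partition their parent. Both are non-empty, since they contain $C_j$ and $C_{j-1}$, respectively. Hence some leaf $\cM$ of the branching tree contains a minimiser $S^\ast$ of $\up$.

The chain stored at this leaf satisfies the hypotheses of Lemma~\ref{lm:fenchel}. For (a), we have $\chi_{S^\ast}\in\mathcal P(\cM)$, so the point $x$ of line~\ref{line:relax} satisfies
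\[\max_{y\in\Y}f^L(x,y)\leq\OPT+2\delta\leq v^\ast+3\delta,\]
and its level sets belong to the chain. Property (b) follows from Lemma~\ref{lm:lattice}(ii) and $2(n+1)^2\delta\leq\eta$. For (c), the jumps are at most $\eta$ on $\cN_{\eta/2}$, and hence at most $2\eta$ on $\Y$.

Combine Lemma~\ref{lm:fenchel} with \eqref{eq:top} for $k=m$. The final selection over $\cN_\delta$ loses at most $\delta$, so
\[
\up(p)\leq\frac ms(v^\ast+4\eta)+\delta\leq\frac ms\,v^\ast+\frac\epsilon2+\delta.
\]
For $s=1$ we also have $\up(\bar S)\leq1$. As $\delta\leq\epsilon/4$,
\[
D(\bar S,\bar y)\leq\min\{1,mv^\ast\}-v^\ast+\frac\epsilon2+2\delta\leq1-\frac1m+\epsilon.
\]

\emph{Running time.} Consider a branching caused by $j$ and $y$. If $f(C_j,y)-f(C_{j-1},y)>\eta$, mark the edge to the child that includes $U$ with the label $(y,+)$. Otherwise, mark the edge to the child that excludes $U$ with $(y,-)$. Fix a path from the root and a point $y\in\cN_{\eta/2}$, and write $h=f(\cdot,y)$.

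Let $U_1,U_2,\dots$ be the blocks on the edges of this path labelled $(y,+)$, and let $W_l=U_1\cup\dots\cup U_l$. When $U_l=C_j\setminus C_{j-1}$ is chosen, every member of the current lattice contains $W_{l-1}$. Thus $W_{l-1}\subset C_{j-1}$, and submodularity gives
\[h(W_l)-h(W_{l-1})\geq h(C_j)-h(C_{j-1})>\eta.\]
By Assumption~\ref{as:range}, there are at most $1/\eta$ such edges. Define $W_l$ in the same way for the label $(y,-)$. Now $C_{j-1}\subset[n]\setminus W_l$, so
\[h([n]\setminus W_{l-1})-h([n]\setminus W_l)\leq h(C_j)-h(C_{j-1})<-\eta,\]
and again there are at most $1/\eta$ such edges.

Every path therefore has at most $r=2|\cN_{\eta/2}|/\eta=O((\Lambda/\epsilon)^{m+1})$ marked edges. It has at most $n$ edges in all, because each branching fixes a new element. A leaf is determined by the positions of the marked edges on its path, so there are at most $(n+1)^r$ leaves.

For fixed $m$, the net $\cN_\delta$ has size polynomial in $n$ and $\Lambda/\epsilon$. Line~\ref{line:relax} takes polynomial time by the ellipsoid method \citep{gls1988}. The final selection solves at most $(n+2)^m$ linear programmes per leaf. The stated bound follows.
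\end{proof}

\subsection{Oracle Lower Bounds}

All the oracle lower bounds of Section~\ref{sec:main} use the following family.

\begin{lemma}\label{lm:hard}
Let $k\geq2$, $\epsilon\in(0,1)$ and $n\geq k^2$. There are random submodular functions $g_1,\dots,g_k:2^{[n]}\to[0,1]$, a random set $R$, and fixed functions $\bar g_1,\dots,\bar g_k$ such that:
\begin{enumerate}
\item[(a)] $g_i(R)\leq(1+\epsilon)/k$ for all $i$, and $\sum_ig_i(S)\geq1$ for all $S$;
\item[(b)] $\max_i\bar g_i(S)=1$ for all $S$;
\item[(c)] for each fixed $S$, with probability at least $1-\zeta_k$ we have $g_i(S)=\bar g_i(S)$ for all $i$.
\end{enumerate}
Consequently, suppose that an algorithm makes $q$ queries, each revealing $(g_i(S))_{i\in[k]}$, and names $s$ sets. With probability at least $1-(q+s)\zeta_k$, each named set has $\max_ig_i(S)=1$.
\end{lemma}

\begin{proof}
Let $b=\lfloor n/k^2\rfloor$ and $\theta=\epsilon/(2k)$. Fix disjoint layers $V_1,\dots,V_{k-1}\subset[n]$ of size $kb$; the other elements play no role. Partition each $V_i$ uniformly at random into parts $V_{i,1},\dots,V_{i,k}$ of size $b$. For a set $S$, put
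\[
x_i=\frac{|S\cap V_i|}{kb},\qquad x_{i,\tau}=\frac{|S\cap V_{i,\tau}|}{b},
\]
with the conventions $x_0=x_{0,\tau}=1$ and $x_k=x_{k,\tau}=0$. For $i,\tau\in[k]$, define three costs
\[
c_{i,\tau}(S,0)=2x_{i-1,\tau},\qquad c_{i,\tau}(S,1)=1,\qquad c_{i,\tau}(S,2)=2(1-x_{i,\tau}).
\]
For $z\in\{0,1,2\}^k$, let
\[
G_i(S,z)=\frac1k\sum_{\tau=1}^kc_{i,\tau}(S,z_\tau)+\theta\Big(\max_\tau z_\tau-\min_\tau z_\tau\Big).
\]
Finally, set
\[
g_i(S)=\min_zG_i(S,z),\qquad \bar g_i(S)=\min\{2x_{i-1},\,1,\,2(1-x_i)\}.
\]
Taking $z=(1,\dots,1)$ shows that $0\leq g_i\leq1$.

\emph{Submodularity.} Each $c_{i,\tau}$ is modular in $S$. Its increments in the second argument are $1-2x_{i-1,\tau}$ and $1-2x_{i,\tau}$, and both are non-increasing in $S$. Hence $c_{i,\tau}$ is submodular on the product lattice. The functions $\max_\tau z_\tau$ and $-\min_\tau z_\tau$ are also submodular, and therefore so is $G_i$. If $z$ and $z'$ attain the minima for $S$ and $T$, then
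\[
g_i(S)+g_i(T)\geq G_i(S\cup T,z\vee z')+G_i(S\cap T,z\wedge z')\geq g_i(S\cup T)+g_i(S\cap T).
\]

\emph{Properties (a) and (b).} Let $R=\bigcup_{i<\tau}V_{i,\tau}$. For a given $i$, choose $z_\tau=0$ for $\tau<i$, $z_i=1$, and $z_\tau=2$ for $\tau>i$. Only the term $\tau=i$ has a non-zero cost at $R$, so $g_i(R)\leq1/k+2\theta=(1+\epsilon)/k$.

For any $S$, the sequence $x_0,\dots,x_k$ runs from $1$ to $0$. Some $i$ thus has $x_{i-1}\geq\frac12\geq x_i$, which gives (b). In the same way, for each $\tau$ there is an $i$ for which all three costs $c_{i,\tau}(S,\cdot)$ are at least $1$. Summing over $\tau$ gives $\sum_ig_i(S)\geq1$.

\emph{Property (c).} Call $S$ balanced if $|x_{i,\tau}-x_i|\leq\theta/2$ for all $i$ and $\tau$. Minimising $G_i(S,z)$ over constant vectors $z$ gives exactly $\bar g_i(S)$. If $S$ is balanced, every cost $c_{i,\tau}(S,\cdot)$ is at least $\bar g_i(S)-\theta$, and a non-constant $z$ pays an additional $\theta$ or more. Hence $g_i(S)=\bar g_i(S)$.

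By Hoeffding's inequality for sampling without replacement \citep{hoeffding1963}, a fixed set is unbalanced with probability at most $2k^2\exp(-b\theta^2/2)$. This is at most $\zeta_k$, because $b\geq n/(2k^2)$.

\emph{Algorithms.} Fix the random bits of the algorithm and answer its queries using the $\bar g_i$. The at most $q+s$ sets that it queries or names do not depend on the partition. All of them are balanced with probability at least $1-(q+s)\zeta_k$. On this event the run with the $g_i$ is identical, and (b) applies to the named sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(i) Use Lemma~\ref{lm:hard} with $k=m$, put $v=(1+\epsilon)/m\leq1$, and define
\[
f(S,y)=v+\sum_{i=1}^m\big[\max\{y_i,0\}\,g_i(S)+\min\{y_i,0\}-vy_i\big].
\]
The coefficient of $g_i(S)$ is non-negative for every $y\in\R^m$, so $f(\cdot,y)$ is submodular. The $i$th summand has slope $1-v$ for $y_i<0$ and slope $g_i(S)-v\leq1-v$ for $y_i>0$. Hence $f(S,\cdot)$ is concave and $\sqrt m$-Lipschitz. On $\Delta_m$,
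\[
f(S,y)=\Big(1-\sum_iy_i\Big)v+\sum_iy_i\,g_i(S)\in[0,1].
\]
We have $f(S,0)=v$ for all $S$, and $f(R,y)\leq v$ on $\Delta_m$ by Lemma~\ref{lm:hard}(a). Thus $(R,0)$ is a saddle point of value $v$.

The function $f(S,\cdot)$ is determined by $(g_i(S))_i$. So, with probability at least $1-(q+s)\zeta_m$, the heaviest set of $p$ has $g_i=1$ for some $i$. Its weight is at least $1/s$, and taking $y=e_i$ gives $\up(p)\geq1/s$. The probability is over both the partition and the algorithm, so the bound holds for some fixed partition. The claim about the gap follows from $\lo(y)\leq v$.

(ii) Use Lemma~\ref{lm:hard} with $k=m+1$. Write $y_k=1-\sum_{i\leq m}y_i$, $c=\epsilon/k$ and $w_i(y)=c+(1-\epsilon)y_i$ for $i\in[k]$. Let
\[
\psi(t)=\begin{cases}-t,&t\leq-c,\\ (c-t)^2/(4c),&|t|\leq c,\\ 0,&t\geq c.\end{cases}
\]
This function is convex and Lipschitz, has a Lipschitz derivative, and satisfies $t+\psi(t)\geq0$. Define
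\[
f(S,y)=\sum_{i=1}^k\big[w_i(y)g_i(S)-\psi(w_i(y))(1-g_i(S))\big].
\]
It is concave and smooth in $y$. It is submodular in $S$ for every $y$, since $g_i(S)$ has coefficient $w_i+\psi(w_i)\geq0$.

On $\Delta_m$, the $w_i$ are at least $c$ and sum to one, so $f=\sum_iw_ig_i\in[0,1]$. The set $R$ gives $\OPT\leq(1+\epsilon)/k$, and the centroid of $\Delta_m$ gives $v^\ast\geq1/k$, both by Lemma~\ref{lm:hard}(a). For each $i$, some vertex of $\Delta_m$ has $w_i\geq1-\epsilon$. The argument of (i) now gives $\up(p)\geq(1-\epsilon)/s$ with the stated probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subsub}]
Use Lemma~\ref{lm:hard} with $k=\ell(\ell-1)$, indexing the functions by ordered pairs of distinct elements of $[\ell]$. Let
\[
F(S,T)=\sum_{u\in T,\ w\in[\ell]\setminus T}g_{(u,w)}(S).
\]
This is a sum of submodular functions of $S$, and a directed cut function of $T$ with non-negative weights. A cut contains at most $\ell^2/4$ pairs, so
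\[\max_TF(R,T)\leq\frac{(1+\epsilon)\,\ell}{4(\ell-1)}.\]
With probability at least $1-(q+1)\zeta_k$, the returned set has $g_{(u,w)}(\bar S)=1$ for some pair, and then $F(\bar S,\{u\})\geq1$. Choose $\ell$ and $\epsilon$ so that $4(\ell-1)/((1+\epsilon)\ell)>\alpha$. Success with probability $2/3$ then forces $q+1\geq2/(3\zeta_k)=2^{\Omega(n)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:online}]
Use the cost from Theorem~\ref{th:lower}(i) in every round. At most $(N+1)(q+1)$ sets are queried or played. By the last argument in the proof of Lemma~\ref{lm:hard}, all of them are balanced with probability at least $1-(N+1)(q+1)\zeta_m$. On this event every round has gap at least $1-v$, and gaps are always non-negative. Averaging over the partition gives a fixed cost with the stated bound.
\end{proof}

\subsection{Smooth Costs}

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
The function $\lo$ is concave, and one evaluation is one submodular minimisation. By Lemma~\ref{lm:P}, we can find $\bar y\in\Y$ with $\lo(\bar y)\geq v^\ast-\delta$ within the stated number of queries. Compute $\cL$ from Lemma~\ref{lm:lattice}(ii) and put $\rho=2(n+1)^2\delta$. Then
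\begin{equation}\label{eq:flat}
0\leq f(S,\bar y)-\lo(\bar y)\leq\rho\qquad\forall S\in\cL.
\end{equation}

\emph{One chain determines the gradients.} Fix a maximal chain $C_0\subset\dots\subset C_\ell$ of $\cL$. For $S\in\cL$, let $J(S)=\{j\in[\ell]:C_j\setminus C_{j-1}\subset S\}$, and define
\[
r(S,y)=f(S,y)-f(C_0,y)-\sum_{j\in J(S)}\big[f(C_j,y)-f(C_{j-1},y)\big].
\]
By Lemma~\ref{lm:lattice}(i),
\[f(S,y)-f(C_0,y)=\sum_{j\in J(S)}\big[f(S\cap C_j,y)-f(S\cap C_{j-1},y)\big].\]
Comparing the two sums term by term and using submodularity shows that $r(S,y)\geq0$ for \emph{every} $y\in\R^m$. By \eqref{eq:flat}, $r(S,\bar y)\leq(n+1)\rho$. Moreover, $\nabla_yr(S,\cdot)$ is $2(n+1)\beta$-Lipschitz.

A non-negative function $r$ on $\R^m$ with a $B$-Lipschitz gradient satisfies $\|\nabla r\|^2\leq2Br$, as is seen by taking a gradient step of size $1/B$. Therefore
\[
\|\nabla_yr(S,\bar y)\|\leq2(n+1)\sqrt{\beta\rho}\leq3(n+1)^2\sqrt{\beta\delta}.
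\]

Estimate each $\nabla_yf(C_j,\bar y)$ by forward differences with step $\sqrt{\delta/(\beta m)}$. This takes at most $(n+1)(m+1)$ queries and gives vectors $a_j$ with error at most $\sqrt{\beta\delta}/2$. Let $a(S)=a_0+\sum_{j\in J(S)}(a_j-a_{j-1})$. Then
\begin{equation}\label{eq:grad}
\|a(S)-\nabla_yf(S,\bar y)\|\leq4(n+1)^2\sqrt{\beta\delta}\qquad\forall S\in\cL.
\end{equation}

\emph{Selection.} Let $\omega(a)=\max_{y\in\Y}\langle a,y-\bar y\rangle$, which is $D_y$-Lipschitz. Return $\bar y$ and a set $\bar S\in\cL$ that minimises $\omega(a(S))$. No further queries are needed.

Let $S^\ast\in\cL$ minimise $\up$, so that $\up(S^\ast)-f(S^\ast,\bar y)\leq2\delta$. For $t\in(0,1]$, smoothness along the segments from $\bar y$ to the points of $\Y$ gives
\[
t\,\omega(\nabla_yf(S^\ast,\bar y))-\tfrac12\Gamma t^2\leq2\delta.
\]
The choice $t=2\sqrt{\delta/\Gamma}\leq1$ yields $\omega(\nabla_yf(S^\ast,\bar y))\leq2\sqrt{\Gamma\delta}$. Applying \eqref{eq:grad} to $S^\ast$ and to $\bar S$, we obtain
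\[\omega(\nabla_yf(\bar S,\bar y))\leq\big(2+8(n+1)^2\big)\sqrt{\Gamma\delta}.\]
Finally, concavity, \eqref{eq:flat} and $\delta\leq\sqrt{\Gamma\delta}$ give
\[
D(\bar S,\bar y)\leq\rho+\omega(\nabla_yf(\bar S,\bar y))\leq11(n+1)^2\sqrt{\Gamma\delta}=\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sseh}]
Let $\epsilon\in(0,1)$. Choose an integer $r$ and then $\gamma>0$ so that
\[(\tfrac12+\gamma)^r+2r\gamma\leq\epsilon/m,\]
and put $v=(1+\epsilon)/m$. Take a hypergraph $(V,E)$ from Lemma~\ref{lm:M}. Let $\mu$ be the uniform probability measure on $W=E^r$. Call two tuples adjacent if their hyperedges intersect in every coordinate, and let $N(B)$ be the set of tuples adjacent to some member of $B\subset W$.

\emph{Construction.} The ground set consists of $2m-2$ copies of $W$, so its size is polynomial. A set $S$ encodes subsets $B_1,A_2,B_2,\dots,B_{m-1},A_m$ of $W$. Put $A_1=W$ and $B_m=\emptyset$, and define
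\begin{align*}
P(S)&=\sum_{i=1}^m\mu(B_i\setminus A_i)+\sum_{i=1}^{m-1}\mu\big(N(B_i)\setminus A_{i+1}\big),\qquad d_i(S)=\mu(A_i)-\mu(B_i),\\
f(S,y)&=\frac1{2m}\Big[P(S)+v+\sum_{i=1}^my_i\big(d_i(S)-v\big)\Big].
\end{align*}
The function $P$ is a non-negative combination of functions $\mathbf 1[S\cap X\neq\emptyset,\ w\notin S]$. These are directed hyperedge cuts, so $P$ is submodular. Each $d_i$ is modular, so $f$ has the required form, and it is $1$-Lipschitz in $y$. We have $0\leq P\leq2m-1$ and $P+d_i\geq0$. On $\Delta_m$, the bracket is a convex combination of $P+v$ and the $P+d_i$. Hence Assumption~\ref{as:range} holds.

\emph{Yes case.} The $2^r$ cells $E(T_{\sigma_1})\times\dots\times E(T_{\sigma_r})$, with $\sigma\in\{0,1\}^r$, have no adjacencies between them. Each has measure at most $(\frac12+\gamma)^r$, and the set $Z$ of remaining tuples has measure at most $2r\gamma$. Distribute the cells among classes $W_1,\dots,W_m$, always adding to the lightest class. Each class then has measure at most $1/m+(\frac12+\gamma)^r$. Let $R$ encode
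\[
A_i=Z\cup\bigcup_{\tau\geq i}W_\tau,\qquad B_i=\bigcup_{\tau>i}W_\tau.
\]
Then $B_i\subset A_i$ and $N(B_i)\subset B_i\cup Z=A_{i+1}$, so $P(R)=0$. Also $d_i(R)=\mu(Z)+\mu(W_i)\leq v$. Therefore $(R,0)$ is a saddle point and $2m\,\OPT=v$.

\emph{No case.} We first show that any two subsets of $E^r$ of measure greater than $r\gamma$ contain an adjacent pair. For $r=1$, each of the two families covers more than half of $V$, so two of their hyperedges meet. For $r>1$, in each subset more than a $\gamma$ fraction of the first coordinates have a fibre of measure greater than $(r-1)\gamma$. Choose two such first coordinates that intersect, and apply induction to their fibres.

Given any $S$, let $i$ be the first index with $\mu(B_i)\leq r\gamma$, which exists as $B_m=\emptyset$. If $i=1$, then $\mu(A_i)=1$. Otherwise $\mu(N(B_{i-1}))\geq1-r\gamma$ by the previous paragraph. In both cases $P(S)+\mu(A_i)\geq1-r\gamma$, and so
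\[
2m\,\up(S)\geq P(S)+d_i(S)\geq1-2r\gamma\geq1-\epsilon.
\]

\emph{Conclusion.} Suppose that a factor $\alpha<m$ is attainable in polynomial time. Choose $\epsilon$ and the additive error $\epsilon'$ so that $\alpha v+2m\epsilon'<1-\epsilon$. Run the algorithm up to its time bound, and accept if it returns a set $S$ with $2m\,\up(S)<1-\epsilon$. This is checked at the vertices of $\Delta_m$. The test accepts Yes instances with probability at least $2/3$ and never accepts No instances. By Lemma~\ref{lm:M}, this contradicts the hypotheses.
\end{proof}

\end{document}
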